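\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newcommand{\Ing}{\operatorname{Ing}}
\newcommand{\cG}{\mathcal G}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\title{The Zhang--Yeung Inequality and the\\ Katz--Tao Exponent 11/6 Are Not Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Zhang--Yeung inequality bounds the violation of Ingleton's inequality by a sum of three conditional mutual informations. We prove that, for all finite discrete random variables, it remains true when any one of these terms is multiplied by $4/5$, or when all three are multiplied by $12/13$. No term is added and no coefficient is raised. Hence the Zhang--Yeung hyperplane meets the closed entropy region at no point that violates the corresponding Ingleton inequality. The result also lowers the exponent in the three-projection sum--difference theorem of Katz and Tao from $11/6$ to $42/23$: a finite set of pairs in an abelian group with at most $N$ first coordinates, $N$ second coordinates and $N$ sums has at most $N^{42/23}$ differences. The proof combines a copy program of three steps with a form of the Zhang--Yeung inequality for dependent copies, and can be checked by hand. The optimal constants are not determined.
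\end{abstract}

\section{Introduction}

The closed entropy region of four random variables is unknown only where Ingleton's inequality fails~\cite{MC}. For finite discrete random variables $A,B,C,D$, put
\begin{equation}
\begin{aligned}
\Ing={}&I(A;B\mid C)+I(A;B\mid D)\\
&+I(C;D)-I(A;B),
\end{aligned}
\label{eq:ing}
\end{equation}
and
\begin{equation}
\begin{gathered}
x=I(A;B\mid C),\qquad y=I(A;C\mid B),\\
z=I(B;C\mid A).
\end{gathered}
\label{eq:xyz}
\end{equation}
In this notation the first unconditional non-Shannon inequality, found by Zhang and Yeung in 1998~\cite{ZY}, reads
\begin{equation}
\Ing+x+y+z\ge0.
\label{eq:ZY}
\end{equation}

Many outer bounds have followed. Mat\'u\v{s}~\cite{Matus} found infinite families. Dougherty, Freiling, and Zeger~\cite{DFZ} and Csirmaz~\cite{Cs13} listed hundreds of inequalities produced by copy programs. Chang~\cite{Chang} optimized over all of these programs and one new program, and obtained $-\Ing\le\frac{19}{124}H(ABCD)$. As that paper points out, the optimal vector of such a linear program need not come from a distribution. One would like to know which outer bounds actually reach the Ingleton-violating part of the region.

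We settle this question for~\eqref{eq:ZY}. It was shown in~\cite{DFZ} that~\eqref{eq:ZY} follows from other inequalities. That alone does not decide the question, since an average of supporting hyperplanes still supports a convex set wherever all of them do. We know of no earlier inequality that lowers a coefficient of $x$, $y$ or $z$ in~\eqref{eq:ZY} without raising another or adding new terms.

We prove
\begin{equation}
8\Ing+7x+8y+7z\ge0,
\label{eq:main}
\end{equation}
and deduce
\begin{equation}
\Ing+\tfrac{12}{13}\,(x+y+z)\ge0.
\label{eq:uniform}
\end{equation}
Thus the left side of~\eqref{eq:ZY} is always at least one twelfth of the violation $-\Ing$. Distributions of any size stay away from equality by this relative margin.

The question has a counterpart in additive combinatorics. Let $\alpha$ be the least exponent such that every finite set of pairs $(u,v)$ in an abelian group, on which each of $u$, $v$ and $u+v$ takes at most $N$ values, has at most $N^\alpha$ differences $u-v$. In work on the Kakeya problem, Bourgain~\cite{Bourgain} proved $\alpha\le2-1/13$, and Katz and Tao~\cite{KT} proved $\alpha\le11/6$ in 1999. Lemm~\cite{Lemm} showed $\alpha\ge1.77898$. The upper bound $11/6$ is the best one known to us; see~\cite{Tao} for a recent account. A substitution turns~\eqref{eq:ZY} into exactly this bound, so any improvement of~\eqref{eq:ZY} of the above kind has to improve it too. Inequality~\eqref{eq:main} gives
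\begin{equation}
\alpha\le\frac{42}{23}=1.8260\ldots,\qquad
\frac{11}{6}-\frac{42}{23}=\frac1{138}.
\label{eq:alpha}
\end{equation}

Section~\ref{sec:dep} extends~\eqref{eq:ZY} to copies that need not be conditionally independent. Section~\ref{sec:program} analyzes a copy program, and Section~\ref{sec:main} derives~\eqref{eq:main} and~\eqref{eq:uniform}. The bound~\eqref{eq:alpha} is proved in Section~\ref{sec:KT}.

\section{Preliminaries}

All random variables take finitely many values. Juxtaposition denotes a tuple, $h_S$ stands for $H(S)$, and $U\sim V$ means that $U$ and $V$ have the same law. We write $U\perp V\mid W$ for conditional independence. Besides the chain rule and submodularity, we often use their consequence
\[
I(U;V\mid WZ)\le I(UW;V\mid Z).
\]

A \emph{copy of $U$ over $Z$} is a new variable $U'$ such that $(U',Z)\sim(U,Z)$ and $U'$ is conditionally independent of all earlier variables given $Z$~\cite{ZY,DFZ}.

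Fix the joint law of $A,B,C,D$. The following three numbers are attached to it:
\begin{equation}
\begin{aligned}
\Sigma&=\Ing+x+y+z,\\
\beta&=H(B\mid AC),\\
\Theta&=4h_{ABC}-2h_{AB}-2h_{BC}+h_B.
\end{aligned}
\label{eq:constants}
\end{equation}
The first is the slack in~\eqref{eq:ZY}. Inequality~\eqref{eq:main} says that $x+z\le8\Sigma$. Expanding the definitions gives
\begin{equation}
\begin{aligned}
\beta-z&=2h_{ABC}-2h_{AC}-h_{AB}+h_A,\\
\beta-x&=2h_{ABC}-2h_{AC}-h_{BC}+h_C.
\end{aligned}
\label{eq:beta}
\end{equation}

\section{An Inequality for Dependent Copies}
\label{sec:dep}

We start from two identities in five arbitrary variables $A,B,C,D,T$. They are the calculations behind~\eqref{eq:ZY} and its five-variable versions~\cite{ZY,MMRV,Matus}, with every remainder term kept. The first is
\begin{equation}
\begin{aligned}
&\Ing+I(A;B\mid T)+I(A;T\mid B)+I(B;T\mid A)\\
&\quad+I(T;C\mid AB)+I(T;D\mid AB)\\
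&\quad+I(T;CD\mid AB)\\
&=I(C;T\mid A)+I(C;T\mid B)+I(A;B\mid CT)\\
&\quad+I(D;T\mid A)+I(D;T\mid B)+I(A;B\mid DT)\\
&\quad+I(C;D\mid T)+I(AB;T\mid CD).
\end{aligned}
\label{eq:id1}
\end{equation}
Both of its sides expand to
\begin{align*}
&h_{AC}+h_{AD}+h_{BC}+h_{BD}+2h_{AT}+2h_{BT}\\
&\quad+h_{ABCD}-2h_A-2h_B-h_T-h_{CD}\\
&\quad-h_{ABCT}-h_{ABDT}-h_{ABCDT}.
\end{align*}
The second is
\begin{equation}
\begin{aligned}
&\Ing+I(B;C\mid T)+I(A;T\mid BC)\\
&\quad+I(T;D\mid C)+I(T;D\mid AB)\\
&=I(A;T\mid C)+I(B;C\mid AT)+I(C;D\mid T)\\
&\quad+I(D;T\mid A)+I(D;T\mid B)+I(A;B\mid DT).
\end{aligned}
\label{eq:id2}
\end{equation}
Both of its sides expand to
\begin{align*}
&h_{AC}+h_{AD}+h_{BD}+h_{BT}+2h_{CT}+h_{ABT}\\
&\quad-h_A-h_B-h_C-h_T\\
&\quad-h_{CDT}-h_{ABCT}-h_{ABDT}.
\end{align*}

\begin{proposition}\label{prop:dep}
Let $(P,Q,R)$ be any ordering of $(A,B,C)$. Let $T$ be any variable jointly distributed with $A,B,C$ such that $(P,Q,T)\sim(P,Q,R)$. Then
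\begin{equation}
\begin{aligned}
&I(R;T\mid P)+I(R;T\mid Q)+I(P;Q\mid RT)\\
&\qquad\le\Sigma+3I(R;T\mid PQ).
\end{aligned}
\label{eq:dep}
\end{equation}
\end{proposition}

\begin{proof}
The claim involves only the law of $ABCT$ and the law of $ABCD$. We may therefore glue these two laws so that $D\perp T\mid ABC$. Put $\tau=I(R;T\mid PQ)$.

Suppose that $R=C$. The first line of~\eqref{eq:id1} equals $\Sigma$. Each of the other three terms on the left is at most $I(T;CD\mid AB)=\tau$. Keeping only the first three terms on the right gives~\eqref{eq:dep}.

Suppose that $R=A$. Now $(T,B,C)\sim(A,B,C)$, so $I(B;C\mid T)=z$, $I(T;B\mid C)=x$ and $I(T;C\mid B)=y$. Since $D\perp T\mid ABC$,
\begin{align*}
I(T;D\mid C)&\le I(T;AB\mid C)=x+\tau,\\
I(T;D\mid AB)&\le I(T;C\mid AB)\\
&=y+\tau-I(A;T\mid B).
\end{align*}
The left side of~\eqref{eq:id2} is thus at most $\Sigma+3\tau-I(A;T\mid B)$. Keeping only the first two terms on its right gives~\eqref{eq:dep}.

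The case $R=B$ follows by exchanging $A$ and $B$, which does not change $\Sigma$.
\end{proof}

Although $C$ has a special role in $\Ing$, Proposition~\ref{prop:dep} treats $A,B,C$ alike. In entropy coordinates, \eqref{eq:dep} becomes
\begin{align*}
2h_{PQRT}-h_{RT}\le{}&6h_{ABC}-3h_{PQ}-2h_{PR}\\
&-2h_{QR}+h_P+h_Q+\Sigma.
\end{align*}
This is a statement about laws, so it applies to every quadruple with the two prescribed marginals. By~\eqref{eq:constants} and~\eqref{eq:beta}, if $(A',B',C')$ and $(A',B',C'')$ both have the law of $(A,B,C)$, then
\begin{equation}
2H(A'B'C'C'')-H(C'C'')\le\Theta+\beta-z+\Sigma.
\label{eq:formC}
\end{equation}
Likewise, if $(A',B',C')$ and $(A'',B',C')$ both have that law, then
\begin{equation}
2H(A'A''B'C')-H(A'A'')\le\Theta+\beta-x+\Sigma.
\label{eq:formA}
\end{equation}

\section{A Copy Program with Three Steps}
\label{sec:program}

Let $E$ be a copy of $C$ over $AB$. Next, let $F$ be a copy of $A$ over $BCE$. Finally, let $G$ be a copy of $E$ over $ABCF$. To be explicit, write $p$ for the law of $(A,B,C)$ and set
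\begin{align*}
p_1(a,b,c,e)&=\frac{p(a,b,c)\,p(a,b,e)}{p(a,b)},\\
p_2(a,f,b,c,e)&=\frac{p_1(a,b,c,e)\,p_1(f,b,c,e)}{p_1(b,c,e)},\\
p_3(a,f,b,c,e,g)&=\frac{p_2(a,f,b,c,e)\,p_2(a,f,b,c,g)}{p_2(a,f,b,c)}.
\end{align*}
The denominators are marginals, and $0/0=0$. The law of all seven variables is $p_3$ times the original conditional law of $D$ given $ABC$. Hence
\begin{equation}
\begin{gathered}
E\perp CD\mid AB,\qquad F\perp AD\mid BCE,\\
G\perp DE\mid ABCF.
\end{gathered}
\label{eq:ci}
\end{equation}
The formulas also show three symmetries:
\begin{itemize}
\item[(S1)] $C\leftrightarrow E$ preserves the law of $ABCEF$;
\item[(S2)] $A\leftrightarrow F$ preserves the law of $ABCEFG$;
\item[(S3)] $E\leftrightarrow G$ preserves the law of $ABCDEFG$.
\end{itemize}
In particular, each of $(A,B,E)$, $(F,B,C)$, $(F,B,E)$ and $(F,B,G)$ has the law of $(A,B,C)$.

The plan is as follows. When $\Sigma$ is small, $C$ is nearly independent of $EG$ given $F$ (Lemma~\ref{lem:indep}). It is also nearly independent of $B$ given $EFG$, up to a term $(z-x)/2$ (Lemma~\ref{lem:screen}). Together these two facts bound $I(B;C\mid F)=z$.

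\begin{lemma}\label{lem:indep}
$I(C;EG\mid F)\le2\Sigma$.
\end{lemma}

\begin{proof}
Put $\Lambda=I(C;D\mid F)+I(ABC;E\mid DF)$. The chain rule gives
\begin{equation}
\Lambda=I(C;DE\mid F)+I(AB;E\mid CDF),
\label{eq:lambda}
\end{equation}
so $I(C;DE\mid F)\le\Lambda$. By~\eqref{eq:ci} and (S3),
\begin{align*}
I(C;G\mid DEF)&\le I(ABCE;G\mid DF)\\
&=I(ABC;G\mid DF)\\
&=I(ABC;E\mid DF)\le\Lambda.
\end{align*}
Adding these two bounds yields
\[
I(C;EG\mid F)\le I(C;DEG\mid F)\le2\Lambda.
\]

It remains to show that $\Lambda\le\Sigma$. By~\eqref{eq:lambda}, $\Lambda$ is the sum of the three left sides in
\begin{align*}
I(C;E\mid F)&=I(C;E\mid A),\\
I(C;D\mid EF)&\le I(C;D\mid E)+I(F;D\mid CE),\\
I(AB;E\mid CDF)&\le I(AB;E\mid CD)\\
&\qquad+I(F;AB\mid CDE).
\end{align*}
The equality comes from (S2). The two terms on the right that contain $F$ add up to
\[
I(F;ABD\mid CE)=I(F;B\mid CE)=I(A;B\mid CE),
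\]
by~\eqref{eq:ci} and (S2). Therefore
\begin{align*}
\Lambda\le{}&I(C;E\mid A)+I(A;B\mid CE)\\
&+I(C;D\mid E)+I(AB;E\mid CD).
\end{align*}
Take $T=E$ in~\eqref{eq:id1}. Its left side is then $\Sigma$, and the last four terms all occur on its right side.
\end{proof}

For the next two lemmas, set
\[
m=H(B\mid ACEF),\qquad \kappa=I(B;E\mid ACF).
\]

\begin{lemma}\label{lem:box}
We have
\begin{align}
h_{ACEF}&\ge\Theta-m,\label{eq:box1}\\
m&\ge\beta-z-\Sigma,\label{eq:box2}\\
2\kappa&\le z-x+2\Sigma.\label{eq:box3}
\end{align}
\end{lemma}

\begin{proof}
The first copy step gives $h_{ABCE}=2h_{ABC}-h_{AB}$. Submodularity gives
\[
h_{BCE}\le2h_{BC}-h_B,\qquad h_{ACE}\le2h_{AC}-h_A.
\]
By the second copy step,
\[
h_{ABCEF}=2h_{ABCE}-h_{BCE}\ge\Theta,
\]
which is~\eqref{eq:box1}.

By~\eqref{eq:beta}, $H(B\mid ACE)=h_{ABCE}-h_{ACE}\ge\beta-z$. Moreover,
\begin{align*}
I(B;F\mid ACE)&\le I(AB;F\mid CE)\\
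&=I(A;B\mid CE)\le\Sigma.
\end{align*}
The last step is Proposition~\ref{prop:dep} with $R=C$ and $T=E$, for which $I(C;E\mid AB)=0$. Subtracting gives~\eqref{eq:box2}.

By (S1) and submodularity,
\[
2h_{ACF}=h_{ACF}+h_{AEF}\ge h_{AF}+h_{ACEF}.
\]
Apply~\eqref{eq:formA} to the triples $(A,B,C)$ and $(F,B,C)$, and then use~\eqref{eq:box1}:
\begin{align*}
2H(B\mid ACF)&\le2h_{ABCF}-h_{AF}-h_{ACEF}\\
&\le\beta-x+\Sigma+m.
\end{align*}
Since $H(B\mid ACF)=m+\kappa$, we get $2\kappa\le\beta-x+\Sigma-m$. Now~\eqref{eq:box3} follows from~\eqref{eq:box2}.
\end{proof}

\begin{lemma}\label{lem:screen}
$2I(B;C\mid EFG)\le z-x+4\Sigma$.
\end{lemma}

\begin{proof}
Put $\gamma=I(B;G\mid ACEF)$. By~\eqref{eq:ci} and (S3),
\begin{equation}
\gamma\le I(BE;G\mid ACF)=I(B;G\mid ACF)=\kappa.
\label{eq:gamma}
\end{equation}
The same two facts give
\begin{align*}
H(G\mid ACEF)&=\gamma+H(G\mid ABCEF)\\
&=\gamma+H(E\mid ABCF)\\
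&=\gamma-\kappa+H(E\mid ACF).
\end{align*}
Using $h_{AEF}=h_{ACF}$ from (S1), and then~\eqref{eq:box1}, we obtain
\begin{equation}
\begin{aligned}
h_{AEFG}&\ge h_{AEF}+H(G\mid ACEF)\\
&=h_{ACEF}+\gamma-\kappa\\
&\ge\Theta-m+\gamma-\kappa.
\end{aligned}
\label{eq:AEFG}
\end{equation}
By (S2) and submodularity,
\[
2h_{EFG}=h_{AEG}+h_{EFG}\ge h_{EG}+h_{AEFG}.
\]
Apply~\eqref{eq:formC} to the triples $(F,B,E)$ and $(F,B,G)$, and then use~\eqref{eq:AEFG}:
\begin{align*}
2H(B\mid EFG)&\le2h_{BEFG}-h_{EG}-h_{AEFG}\\
&\le\beta-z+\Sigma+m+\kappa-\gamma.
\end{align*}
On the other hand,
\[
H(B\mid CEFG)\ge H(B\mid ACEFG)=m-\gamma.
\]
Hence
\[
2I(B;C\mid EFG)\le(\beta-z+\Sigma-m)+(\kappa+\gamma).
\]
The first bracket is at most $2\Sigma$ by~\eqref{eq:box2}. The second is at most $z-x+2\Sigma$ by~\eqref{eq:gamma} and~\eqref{eq:box3}.
\end{proof}

\section{The Strengthened Inequality}
\label{sec:main}

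\begin{theorem}\label{thm:main}
Any four finite discrete random variables satisfy
\begin{align*}
8\Ing&+7I(A;B\mid C)+8I(A;C\mid B)\\
&+7I(B;C\mid A)\ge0.
\end{align*}
\end{theorem}

\begin{proof}
Since $(F,B,C)\sim(A,B,C)$,
\[
z=I(B;C\mid F)\le I(C;EG\mid F)+I(B;C\mid EFG).
\]
Doubling this and inserting Lemmas~\ref{lem:indep} and~\ref{lem:screen} gives $2z\le4\Sigma+(z-x+4\Sigma)$. Thus $x+z\le8\Sigma$, which is the claim.
\end{proof}

\begin{corollary}\label{cor:face}
Inequality~\eqref{eq:ZY} remains valid when any one of $x,y,z$ is multiplied by $4/5$, and also when all three are multiplied by $12/13$. A limit of entropy vectors satisfies~\eqref{eq:ZY} with equality if and only if $\Ing=x=y=z=0$.
\end{corollary}

\begin{proof}
Since $\kappa\ge0$, \eqref{eq:box3} gives $x\le z+2\Sigma$. The proof of Lemma~\ref{lem:box} uses the number $\Sigma$ only through Proposition~\ref{prop:dep}, which holds for every ordering of $A,B,C$. We may therefore repeat that proof with the roles of $A$ and $C$ exchanged and with the same $\Sigma$. The exchange fixes $\beta$ and $\Theta$ and swaps $x$ with $z$, so $z\le x+2\Sigma$.

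Together with $x+z\le8\Sigma$, these two bounds give $x\le5\Sigma$ and $z\le5\Sigma$. Renaming $A\leftrightarrow B$ fixes $\Sigma$ and swaps $y$ with $z$, so $y\le5\Sigma$ too. This proves the first assertion. Adding $y\le5\Sigma$ to $x+z\le8\Sigma$ gives
\[
x+y+z\le13\Sigma,
\]
which is~\eqref{eq:uniform}. This bound passes to limits. Hence $\Sigma=0$ forces $x=y=z=0$, and then $\Ing=0$. The converse is clear.
\end{proof}

We claim no novelty for the intermediate bounds $|x-z|\le2\Sigma$. They trade one coefficient of~\eqref{eq:ZY} against another, and inequalities of this kind go back to~\cite{DFZ}.

\section{The Exponent 42/23}
\label{sec:KT}

The entropic formulation of sum--difference problems is standard~\cite{Lemm,GR}, and entropic versions of the Katz--Tao argument appear in the work of Lau and Nair~\cite{LN}. The new input below is Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:KT}
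Let $K$ be an abelian group.
\begin{itemize}
\item[(i)] Any $K$-valued random variables $X,Y$ with finite supports, possibly dependent, satisfy
\begin{equation}
\begin{aligned}
&8H(X-Y)+38H(X,Y)\\
&\quad\le30H(X)+31H(Y)+23H(X+Y).
\end{aligned}
\label{eq:SD}
\end{equation}
\item[(ii)] Let $\cG\subseteq K\times K$ be finite. If each of $u$, $v$ and $u+v$ takes at most $N$ values for $(u,v)\in\cG$, then $u-v$ takes at most $N^{42/23}$ values.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Replace $K$ by the subgroup generated by the two supports. This group is finitely generated. For a large multiple $n$ of the order of its torsion subgroup, the map $K\to K/nK$ is injective on the finite set of values of $X$, $Y$, $X+Y$ and $X-Y$. It therefore preserves all entropies in~\eqref{eq:SD}, and we may assume that $K$ is finite.

Let $W$ be uniform on $K$ and independent of $(X,Y)$. Define
\begin{align*}
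A&=W+X,& B&=W-Y,\\
C&=W,& D&=W+X-Y.
\end{align*}
Each of these four variables is uniform and independent of $(X,Y)$. With $k=\log|K|$, all four have entropy $k$, and
\begin{align*}
h_{AC}=h_{BD}&=k+H(X),\\
h_{AD}=h_{BC}&=k+H(Y),\\
h_{AB}&=k+H(X+Y),\\
h_{CD}&=k+H(X-Y),\\
h_{ABC}=h_{ABD}&=k+H(X,Y).
\end{align*}
The number $k$ cancels from~\eqref{eq:ing} and~\eqref{eq:xyz}, leaving
\begin{equation}
\begin{aligned}
\Ing={}&2H(X)+2H(Y)+H(X+Y)\\
&-H(X-Y)-2H(X,Y),\\
x={}&H(X)+H(Y)-H(X,Y),\\
y={}&H(Y)+H(X+Y)-H(X,Y),\\
z={}&H(X)+H(X+Y)-H(X,Y).
\end{aligned}
\label{eq:dictionary}
\end{equation}
Substitution into~\eqref{eq:main} gives~\eqref{eq:SD}.

(ii) Suppose that there are $L\ge1$ differences. Choose one pair of $\cG$ for each of them, and let $(X,Y)$ be uniform on the chosen pairs. Then $H(X-Y)=H(X,Y)=\log L$, while the three entropies on the right of~\eqref{eq:SD} are at most $\log N$. Hence $46\log L\le84\log N$.
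\end{proof}

\section{Discussion}

Let $c_*$ be the least $c\ge0$ for which $\Ing+c(x+y+z)\ge0$ always holds. By~\eqref{eq:dictionary} and the proof of Theorem~\ref{thm:KT}(ii), every valid $c$ yields
\[
\alpha\le\frac{5+6c}{3+3c}.
\]
At $c=1$ this is the Katz--Tao bound. At $c=1/2$ it would be $16/9$, which contradicts Lemm's lower bound. Thus $1/2<c_*\le12/13$. We have no reason to expect that $12/13$ or $42/23$ is optimal. Smaller sum--difference exponents are known when more than three projections are bounded~\cite{KT}, and we claim no new estimate for Kakeya sets.

The five-variable inequality of~\cite{MMRV},
\[
\Ing+I(A;B\mid T)+I(A;T\mid B)+I(B;T\mid A)\ge0,
\]
reduces to~\eqref{eq:ZY} at $T=C$, but it has no strengthening like~\eqref{eq:main}. To see this, take independent fair bits $C,D$, let $A$ and $B$ be their maximum and minimum, and let $T$ be constant. Then $-\Ing=I(A;B\mid T)>0$, and the other two terms vanish.

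Symmetry constraints are an established tool in copy-lemma computations~\cite{Cs25}, and~\cite{Chang} imposes the exchange of each copy with its source. Our proof uses the fact that the exchanges (S1) and (S2) survive the step that follows them. It also reuses $D$: the application of~\eqref{eq:formC} in Lemma~\ref{lem:screen} attaches a fresh version of $D$ to the triple $(F,B,E)$. We have not tested by linear programming whether the published catalogues imply a weaker form of~\eqref{eq:uniform}.

Finally, Theorem~\ref{thm:main} does not by itself lower the bound $19/124$ on the Ingleton score. The optimal vector of~\cite{Chang} has $\Sigma=5/124$ and $x+z=31/248$, so it satisfies~\eqref{eq:main}.

\end{document}
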